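\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,parskip}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tsep}{\Theta_{\mathrm{sep}}}
\newcommand{\risk}{\mathcal{R}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem{setting}{Setting}
\renewcommand{\thesetting}{\Alph{setting}}

\begin{document}

\begin{center}
{\LARGE\bfseries Recovering piecewise constant transition hazards from two Kaplan--Meier curves\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
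\noindent Cancer trials report two Kaplan--Meier curves, for progression-free and for overall survival, whereas the illness-death model behind them has three transition hazards. We ask whether piecewise constant transition hazards can be recovered from the two curves alone. The population curves do not determine them in general. The sample curves allow consistent estimation all the same, because their random fluctuations are correlated through the deaths without progression. We find the minimax rate, including logarithmic factors, when the curves of $n$ patients can be read with an error of at most $\eps$. The squared error is of order $\log(n)/n$ if $\eps<1/(4n)$, and of order $\min\{1,\eps\sqrt n\}$ once $\eps$ exceeds a multiple of $\log(n)/n$. Thus uniformly consistent recovery is possible exactly when the reading error is negligible compared with the standard error of the curves, and at a given resolution a larger trial can reveal less than a smaller one. If the hazards of the two endpoints are separated, the second rate improves to $(n\eps^4\log^3n)^{1/5}$ for $\eps$ up to about $n^{-2/3}$, and to $(\log(n)/n)^{1/3}+\sqrt\eps$ beyond.
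\end{abstract}

\section{Introduction}

The illness-death model describes a cancer patient by three hazards: those of progression, of death without progression and of death after progression. It yields a joint model for progression-free survival (PFS) and overall survival (OS); see Fleischer et al.\ (2009) and Meller et al.\ (2019). Rosenbaum, Beyersmann and Vogt (2024) take the three hazards to be step functions with unknown change points and estimate them from individual event histories by the fused lasso. In their application, they convert the three fitted hazards into two survival curves and judge the fit against the Kaplan--Meier curves of PFS and OS. This paper is about the opposite direction. Given only the two Kaplan--Meier curves, how well can the three step functions be recovered?

The question has practical content, since the two curves are often all that is published. Guyot et al.\ (2012) reconstruct event times from a digitised curve, but this treats each endpoint by itself and does not say which progression belongs to which death. The resulting obstacle to multi-state modelling is discussed by Woods et al.\ (2020). Pahuta et al.\ (2019) and Jansen et al.\ (2023) obtain transition rates from published curves under parametric or other structural assumptions. We know of no convergence rates or lower bounds for hazards with unknown change points, and of no analysis of the accuracy with which the curves must be read.

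Two other lines of work are related. Kalbfleisch et al.\ (1983) estimate parametric Markov models from exact aggregate counts. In the broken sample problem of DeGroot and Goel (1980), the two coordinates of a bivariate sample are observed without their pairing. Bai and Hsing (2005) show that the dependence cannot then be estimated consistently if the copula density is square integrable and the maximal correlation is below one. PFS and OS escape this result, because the two times coincide with positive probability.

There are in fact three sources of information. The first is elementary: a death without progression makes both curves drop at the same instant. It is available only if single steps can be seen. The second is the \emph{trend} of the OS hazard, which moves between the two death hazards as the survivors progress. It relies on the hazards being piecewise constant, and it can vanish altogether. The third is the \emph{covariance} of the sampling fluctuations. If second differences of the log PFS curve are regressed on those of the log OS curve, the slope estimates the hazard of death without progression divided by the OS hazard. This is an analogue of realised regression in financial econometrics (Barndorff-Nielsen and Shephard, 2004). Measurement noise is known to slow down estimators of this type (Gloter and Jacod, 2001). Our reading errors, in contrast to that noise, are bounded but otherwise arbitrary.

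Our main findings are the following.
\begin{enumerate}[label=(\roman*),leftmargin=0.95cm]
\item The covariance estimator is consistent for hazards that the population curves do not identify. It needs neither numbers at risk nor the censoring distribution.
\item A combination of the three sources attains the minimax rate over step functions. We determine this rate up to constants, except for $\eps$ in a range of logarithmic width near $1/n$.
\item For a fixed reading error, the minimax risk is not monotone in the size of the trial. It first falls and then rises.
\item If the two curves come from different patients, only the trend remains and the squared error is at best of order $(\log(n)/n)^{1/3}$.
\end{enumerate}

Section \ref{sec:model} introduces the model and Section \ref{sec:est} the estimator. The results are stated in Section \ref{sec:theory}, and Section \ref{sec:impl} specifies the tuning. The proofs are in the appendices.

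\section{Model setting}\label{sec:model}

Each patient follows a Markov process which starts in state $0$ and may move to state $1$ (progression) and to state $2$ (death). The transition hazards are $\ba=(\alpha_{01},\alpha_{02},\alpha_{12})$. Let $P_0(t)$ and $P_1(t)$ be the probabilities of being in states $0$ and $1$ at time $t$. The survival functions of PFS and OS are $S_P=P_0$ and $S_O=P_0+P_1$, and $p=S_P/S_O$ is the progression-free fraction of the survivors. The hazards of the two endpoints are
\begin{equation}\label{eq:mu}
\mu_P=\alpha_{01}+\alpha_{02},\qquad \mu_O=p\,\alpha_{02}+(1-p)\,\alpha_{12},
\end{equation}
and
\begin{equation}\label{eq:p}
p'=-p(\mu_P-\mu_O)=-p\{\alpha_{01}+(1-p)(\alpha_{02}-\alpha_{12})\}.
\end{equation}

Equations \eqref{eq:mu} are all that the population curves say about $\ba$, so they leave one function free. For step functions more can be said. On an interval where $\ba$ is constant, $\mu_O$ is an affine function of $p$, and its coefficients determine $\alpha_{02}$ and $\alpha_{12}$ unless $p$ is constant there. By \eqref{eq:p}, the exception occurs when $\mu_P=\mu_O$ on the interval.

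Patient $i$ is right-censored at a time $C_i$, which is the same for both endpoints. We follow the patients on $[0,2]$ and estimate $\ba$ on the window $I=[1,2]$, with loss
\[ \|\hat\ba-\ba\|^2=\int_I|\hat\ba(t)-\ba(t)|^2\,dt. \]
The window avoids the origin because state $1$ is initially empty. Let $\hat S_P$ and $\hat S_O$ be the Kaplan--Meier estimators of $S_P$ and $S_O$. The statistician knows $n$ and $\eps$ and sees only a \emph{reading} of the curves. By this we mean a pair of random c\`adl\`ag functions $(\tilde S_P,\tilde S_O)$ such that
\begin{equation}\label{eq:reading}
\sup_{0\le t\le2}|\tilde S_v(t)-\hat S_v(t)|\le\eps\qquad\text{for }v\in\{P,O\}.
\end{equation}
The errors may depend on the sample, on the hazards and on additional randomness. We distinguish two designs.

\begin{setting}\label{A}
Both curves are computed from the same $n$ patients, as in the report of a trial arm.
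\end{setting}

\begin{setting}\label{B}
The curves are computed from two independent cohorts of $n$ patients with the same transition hazards.
\end{setting}

\begin{remark}
Condition \eqref{eq:reading} covers rounding to pixels, the thickness of a printed line and smoothing of the curves. Exact curves correspond to $\eps=0$.
\end{remark}

\section{Estimation strategy}\label{sec:est}

We first estimate the hazards on a single interval $J\subset I$ and then assemble the local estimates. We write $|J|$ for the length of $J$, $J^-$ and $J^+$ for its left and right halves, and $F(J)$ for the increment of a function $F$ over $J$. The constant $M$ is the bound in conditions \ref{C1} and \ref{C2} below. Estimates of transition hazards are always truncated to $[0,M]$, and a ratio with denominator zero is set to zero.

\textbf{Step 1.} Put $L_v=-\log\max\{\tilde S_v,s_0\}$ with $s_0=e^{-4M}/(2M)$. The averages of $\mu_v$ and $p$ over $J$ are estimated by
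\[ \hat\mu_v(J)=\frac{L_v(J)}{|J|},\qquad \hat p(J)=\frac1{|J|}\int_J e^{L_O(t)-L_P(t)}\,dt. \]
Given an estimate $\hat\alpha_{02}(J)$, we solve \eqref{eq:mu} to obtain
\begin{equation}\label{eq:complete}
\hat\alpha_{01}(J)=\hat\mu_P(J)-\hat\alpha_{02}(J),\qquad
\hat\alpha_{12}(J)=\frac{\hat\mu_O(J)-\hat p(J)\hat\alpha_{02}(J)}{1-\hat p(J)}.
\end{equation}
The resulting triple is denoted by $\hat\ba(J)$.

\textbf{Step 2.} Each source of information gives an estimator of $\alpha_{02}$.

\emph{Ties.} Every jump of a Kaplan--Meier curve has size at least $1/n$. If $\eps<1/(4n)$, the event times are therefore exactly the times at which the reading jumps by more than $1/(2n)$. In Setting \ref{A}, the times common to both curves are almost surely the $0\to2$ transitions. We thus know the number $N_P(J)$ of PFS events and the number $N_{02}(J)$ of $0\to2$ transitions in $J$, and we set
\[ \hat\alpha_{02}^{\rm tie}(J)=\hat\mu_P(J)\,\frac{N_{02}(J)}{N_P(J)}. \]

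\emph{Trend.} Let $\nabla\hat p(J)=\hat p(J^+)-\hat p(J^-)$, and use $\nabla$ in the same way for other averages. If $\ba$ is constant on $J$, then \eqref{eq:mu} suggests
\[ \hat\alpha_{02}^{\rm trend}(J)=\hat\mu_O(J)+\{1-\hat p(J)\}\,\frac{\nabla\hat\mu_O(J)}{\nabla\hat p(J)}. \]

\emph{Covariance.} Divide $J$ into $q$ cells $J_1,\dots,J_q$ of length $h=|J|/q$ and form the second differences $D_{v,j}=\sqrt{n/h}\,\{L_v(J_j^+)-L_v(J_j^-)\}$. Define
\begin{equation}\label{eq:cov}
\hat\alpha_{02}^{\rm cov}(J)=\hat\mu_O(J)\,\frac{\sum_{j=1}^qD_{P,j}D_{O,j}}{\sum_{j=1}^qD_{O,j}^2}.
\end{equation}
If $z_O$ is the probability of being alive and uncensored, the terms of the numerator have mean close to $\alpha_{02}/z_O$ and those of the denominator have mean close to $\mu_O/z_O$. The unknown $z_O$ cancels, and so does the factor $n/h$.

\textbf{Step 3.} Fix $r>0$ and let $\mathcal J_r$ be the set of dyadic subintervals of $I$ of length at least $r$. For each $J\in\mathcal J_r$, compute $\hat\ba(J)$ from one of the estimators of Step 2. The choice of $r$ and of the estimator is given in Section \ref{sec:impl}. For a step function $\boldsymbol a:I\to[0,M]^3$, let
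\[ \mathcal D(\boldsymbol a)=\max\big\{|J|\,|\hat\ba(J)-\boldsymbol a_J|^2:\ J\in\mathcal J_r,\ \boldsymbol a\text{ has a constant value }\boldsymbol a_J\text{ inside }J\big\}, \]
with $\max\emptyset=0$. Our estimator $\hat\ba$ minimises $\mathcal D$ among such functions with at most $K$ change points. Fitting a step function through local constraints is an idea from Davies and Kovac (2001) and Frick et al.\ (2014).

\section{Theoretical results}\label{sec:theory}

\subsection{Assumptions}

Fix $K\ge2$ and $M\ge3$. We assume throughout:
\begin{enumerate}[label=(C\arabic*),leftmargin=1.1cm]
\item\label{C1} The three transition hazards take values in $[1/M,M]$ on $[0,2]$.
\item\label{C2} The patients are i.i.d., the censoring time is independent of the Markov process, and $\pr(C_i>2)\ge1/M$.
\item\label{C3} The reading satisfies \eqref{eq:reading} with $0\le\eps\le1$.
\end{enumerate}
Let $\Theta$ be the class of piecewise constant triples which satisfy \ref{C1} and have at most $K$ change points. Neither the jump sizes nor the distances between change points are restricted. Let $\Tsep$ be the subclass on which $|\mu_P-\mu_O|\ge1/M$ throughout $I$. The population curves identify $\ba$ on $I$ within $\Tsep$, but not within $\Theta$.

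For $\Theta'\in\{\Theta,\Tsep\}$, we define the minimax risk as
\[ \risk(\Theta')=\inf\Big\{\varrho>0:\ \inf_{\check\ba}\,\sup\,\pr\big(\|\check\ba-\ba\|^2>\varrho\big)\le\tfrac1{10}\Big\}. \]
The inner infimum is over all estimators based on the reading. The supremum is over $\ba\in\Theta'$, over censoring distributions and over readings. All results are for $n\ge n_0(K,M)$, and the constants in them, including those implied by $\asymp$, depend only on $K$ and $M$. We abbreviate $\ell=\log n$.

\subsection{A general result}

Our first theorem does not require the hazards to be piecewise constant.

\begin{theorem}\label{thm:cov}
Consider Setting \ref{A}. Let $J\subset I$ have length $w$, and suppose that $\alpha_{02}$, $\mu_P$ and $\mu_O$ are Lipschitz on $J$ with constant $\gamma$. Let $h=w/q\ge\ell^2/n$ and $1\le x\le3\ell$. Then with probability at least $1-Ce^{-x}$, simultaneously for all readings,
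\[ \sup_{t\in J}|\hat\alpha_{02}^{\rm cov}(J)-\alpha_{02}(t)|\le C\Big\{\sqrt{\frac xq}+(\eps+\gamma h^2)\sqrt{\frac nh}+\gamma w\Big\}. \]
\end{theorem}

Suppose for instance that the hazards are Lipschitz and $\eps=o(n^{-2/3})$. The bound tends to zero for fixed $x$ if $h\asymp\max\{\sqrt\eps,n^{-1/2}\}$, $w\to0$ and $w/h\to\infty$. Through \eqref{eq:complete}, all three hazards are then estimated consistently from the two sample curves, although the limits of these curves leave a whole function undetermined.

\subsection{Results for Settings \ref{A} and \ref{B}}

The following theorem is our main result. Put $\eps_n=n^{-2/3}\ell^{-1/3}$.

\begin{theorem}\label{thm:A}
In Setting \ref{A}, there is a constant $\kappa\ge2$ such that the following holds.
\begin{enumerate}[label=\textnormal{(\roman*)},leftmargin=0.95cm]
\item If $\eps<1/(4n)$, then $\risk(\Theta)\asymp\risk(\Tsep)\asymp\ell/n$.
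\item If $\eps\ge\kappa\ell/n$, then $\risk(\Theta)\asymp\min\{1,\eps\sqrt n\}$.
\item If $\kappa\ell/n\le\eps\le\eps_n$, then $\risk(\Tsep)\asymp(n\eps^4\ell^3)^{1/5}$.
\item If $\eps\ge\eps_n$, then $\risk(\Tsep)\asymp(\ell/n)^{1/3}+\sqrt\eps$.
\end{enumerate}
The estimator of Section \ref{sec:est}, tuned as in Section \ref{sec:impl}, attains these rates.
\end{theorem}

\begin{theorem}\label{thm:B}
In Setting \ref{B}, $\risk(\Theta)\asymp1$ and $\risk(\Tsep)\asymp(\ell/n)^{1/3}+\sqrt\eps$ for all $\eps\in[0,1]$.
\end{theorem}

Some comments are in order.
\begin{enumerate}[label=(\alph*),leftmargin=0.8cm]
\item The lower bound in Theorem \ref{thm:A}(i) holds even if complete event histories are observed. Accurate curves are therefore as good as patient-level data in terms of rates.

\item The risk is nondecreasing in $\eps$. By Theorem \ref{thm:A}(ii), uniformly consistent estimation over $\Theta$ is thus possible if and only if $\eps=o(n^{-1/2})$.

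\item Fix a small $\eps$ and let $n$ grow. The risk falls to the order $\eps\log(1/\eps)$ just below $n=1/(4\eps)$. It then rises, to the order $1$ over $\Theta$ and to the order $\sqrt\eps$ over $\Tsep$. This is possible because the curves of a large trial do not contain the curves of a subsample. The informative fluctuations shrink with $n$ and eventually disappear in the reading error.

\item The rate in (iii) has the following informal explanation. Shift an amount $\delta$ of hazard between the two routes to death on an interval of length $w$ at an unknown place. The trend reveals the shift if $n\delta^2w^3\gtrsim\ell$. The covariance needs about $\ell/\delta^2$ cells, and the effect $\delta\sqrt{h/n}$ of the shift within a cell must exceed $\eps$. The largest loss $\delta^2w$ for which both fail is of order $(n\eps^4\ell^3)^{1/5}$.

\item Agreement of fitted curves with Kaplan--Meier bands is a weak check on transition hazards. The perturbation \eqref{eq:alt} below changes $\ba$ by a constant amount on an interval of length $n^{-1/4}$, leaves $S_P$ unchanged and moves $S_O$ by only $O(n^{-1/2})$.

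\item We do not determine the rate for $1/(4n)\le\eps<\kappa\ell/n$, where the risk increases by a power of $n$. Moreover, the lower bounds for $\eps\ge\kappa\ell/n$ concern the least favourable errors allowed by \eqref{eq:reading}. A known error mechanism may permit faster rates.
\end{enumerate}

\section{Implementation}\label{sec:impl}

In each case of Theorem \ref{thm:A}, the parameter $r$ of Step 3 is set equal to the rate stated there. If $r\ge1$, any estimator with values in $[0,M]^3$ attains the rate. Otherwise, on an interval $J\in\mathcal J_r$ of length $w$ we proceed as follows.
\begin{enumerate}[label=Case (\roman*).,leftmargin=2.1cm]
\item Use the tie estimator.
\item Use the trend estimator if $|\nabla\hat p(J)|^2\ge\log(2/w)/(nr)$. Otherwise use the covariance estimator with $q=\lceil1/r\rceil$.
\item Let $w_*=\{\ell/(nr)\}^{1/2}$. Use the trend estimator if $w>w_*$. Otherwise use the covariance estimator with $q=\lceil\ell w/r\rceil$.
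\item Use the trend estimator. The same rule serves for $\Tsep$ in Setting \ref{B}.
\end{enumerate}

\section*{References}
{\small
Bai, Z. and Hsing, T. (2005). The broken sample problem. \emph{Probab. Theory Related Fields} 131, 528--552.

Barndorff-Nielsen, O. E. and Shephard, N. (2004). Econometric analysis of realized covariation. \emph{Econometrica} 72, 885--925.

Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. \emph{Ann. Statist.} 29, 1--65.

DeGroot, M. H. and Goel, P. K. (1980). Estimation of the correlation coefficient from a broken random sample. \emph{Ann. Statist.} 8, 264--278.

Ethier, S. N. and Kurtz, T. G. (1986). \emph{Markov Processes: Characterization and Convergence}. Wiley.

Fleischer, F., Gaschler-Markefski, B. and Bluhmki, E. (2009). A statistical model for the dependence between progression-free survival and overall survival. \emph{Stat. Med.} 28, 2669--2686.

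Frick, K., Munk, A. and Sieling, H. (2014). Multiscale change point inference. \emph{J. R. Stat. Soc. B} 76, 495--580.

Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. \emph{ESAIM Probab. Stat.} 5, 225--242.

Guyot, P., Ades, A. E., Ouwens, M. J. and Welton, N. J. (2012). Enhanced secondary analysis of survival data: reconstructing the data from published Kaplan--Meier survival curves. \emph{BMC Med. Res. Methodol.} 12, 9.

Jansen, J. P., Incerti, D. and Trikalinos, T. A. (2023). Multi-state network meta-analysis of progression and survival data. \emph{Stat. Med.} 42, 3371--3391.

Kalbfleisch, J. D., Lawless, J. F. and Vollmer, W. M. (1983). Estimation in Markov models from aggregate data. \emph{Biometrics} 39, 907--919.

Meller, M., Beyersmann, J. and Rufibach, K. (2019). Joint modeling of progression-free and overall survival and computation of correlation measures. \emph{Stat. Med.} 38, 4270--4289.

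Pahuta, M. A. et al. (2019). A technique for approximating transition rates from published survival analyses. \emph{Cost Eff. Resour. Alloc.} 17, 12.

Rosenbaum, M., Beyersmann, J. and Vogt, M. (2024). Piecewise constant hazard estimation with the fused lasso. arXiv:2408.03602.

Shorack, G. R. and Wellner, J. A. (1986). \emph{Empirical Processes with Applications to Statistics}. Wiley.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Woods, B. S., Sideris, E., Palmer, S., Latimer, N. and Soares, M. (2020). Partitioned survival and state transition models for healthcare decision making in oncology: where are we now? \emph{Value Health} 23, 1613--1621.
\par}

\newpage
\begin{center}{\LARGE\bfseries Technical Appendices}\end{center}
\appendix

\section{Proof of main results}

The positive constants $c$ and $C$, and those in $O(\cdot)$, depend only on $K$ and $M$ and may change from line to line. By \ref{C1}, the functions $P_0$, $P_1$, $p$ and $1-p$ are bounded below by some $c$ on $I$.

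\subsection*{Preliminary bounds}

Consider one cohort, with the filtration $\{\mathcal F_t\}$ generated by the censored histories. Let $N_{01}$, $N_{02}$ and $N_{12}$ count the observed transitions, and put $N_P=N_{01}+N_{02}$ and $N_O=N_{02}+N_{12}$. Let $Z_P$ and $Z_O$ be the numbers at risk for the two endpoints, and $z_v=\ex Z_v/n$. Then $z_v\ge2s_0$ on $[0,2]$ and $z_P/z_O=p$. The intensities of $N_P$ and $N_O$ are
\[ \lambda_P=\mu_PZ_P,\qquad\lambda_O=\alpha_{02}Z_P+\alpha_{12}(Z_O-Z_P). \]
Define the martingales
\[ W_v(t)=\int_0^t\frac{dN_v(s)-\lambda_v(s)\,ds}{nz_v(s)}. \]
Their jumps are at most $C/n$, and $d\langle W_v\rangle\le C\,dt/n$. Bernstein's inequality for martingales with bounded jumps (Shorack and Wellner, 1986, Appendix B) gives, for $s<t$ and $y>0$,
\begin{equation}\label{eq:bern}
\pr\Big(\sup_{s\le u\le t}|W_v(u)-W_v(s)|>C\Big\{\sqrt{\frac{y(t-s)}n}+\frac yn\Big\}\,\Big|\,\mathcal F_s\Big)\le2e^{-y}.
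\end{equation}
The same bound holds for the compensated transition counts divided by $n$. In particular, $N_v(J)\le C(n|J|+y)$ with probability at least $1-Ce^{-y}$.

For $1\le x\le3\ell$, let $\mathcal E_x$ be the event that $\sup_t|Z_v(t)/n-z_v(t)|\le\sqrt{x/n}$ for both $v$. By the Dvoretzky--Kiefer--Wolfowitz inequality, $\pr(\mathcal E_x)\ge1-4e^{-2x}$. On $\mathcal E_x$ we have $\hat S_v\ge Z_v(2+)/n\ge s_0$, so $L_v=-\log\hat S_v+O(\eps)$. Furthermore, each jump of $-\log\hat S_v$ equals
\[ -\log(1-1/Z_v)=(nz_v)^{-1}\{1+O(\sqrt{x/n})\}, \]
and $\lambda_v/(nz_v)=\mu_v+O(\sqrt{x/n})$. Hence on $\mathcal E_x$, for every interval $J\subset[0,2]$ and every reading,
\begin{equation}\label{eq:exp}
L_v(J)=\int_J\mu_v+W_v(J)+O\Big(\Big\{|J|+\frac{N_v(J)}n\Big\}\sqrt{\frac xn}+\eps\Big).
\end{equation}
We write $\bar\mu_v(J)$ and $\bar p(J)$ for the averages of $\mu_v$ and $p$ over $J$.

\begin{lemma}\label{lem:local}
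Let $J\subset I$ have length $w$, let $1\le x\le3\ell$, and put $d_J=\sqrt{x/(nw)}+\eps/w$. In either setting, the following holds for all readings with probability at least $1-Ce^{-x}$.
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=0.8cm]
\item If $nw\ge x$, then $|\hat\mu_v(J')-\bar\mu_v(J')|+|\hat p(J')-\bar p(J')|\le Cd_J$ for $J'\in\{J,J^-,J^+\}$.
\end{enumerate}
If $\ba$ has the constant value $\ba_J$ on $J$, then in addition:
\begin{enumerate}[label=\textnormal{(\alph*)},leftmargin=0.8cm,start=2]
\item $|\hat\ba(J)-\ba_J|\le C\{|\hat\alpha_{02}(J)-\alpha_{02}|+d_J\}$ for any choice of $\hat\alpha_{02}(J)\in[0,M]$.
\item The error of $\hat\alpha_{02}^{\rm trend}(J)$ is at most $Cd_J/|\nabla\hat p(J)|$. If $\ba\in\Tsep$, it is at most $Cd_J/w$.
\item In Setting \ref{A} with $\eps<1/(4n)$, the error of $\hat\alpha_{02}^{\rm tie}(J)$ is at most $Cd_J$.
\end{enumerate}
\end{lemma}

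\begin{proof}
The bound on $\hat\mu_v$ follows from \eqref{eq:bern} and \eqref{eq:exp}. Applied to the intervals $[0,t]$, together with $N_v\le n$, they also give $\sup_t|L_v(t)+\log S_v(t)|\le C(\sqrt{x/n}+\eps)$. This yields the bound on $\hat p$. Each curve is treated separately, so (a) holds in both settings.

The estimators are truncated and $\hat p$ is bounded. For (b)--(d) we may therefore assume that $d_J$ is below a small constant, which implies $nw\ge x$. Claim (b) follows from (a), from \eqref{eq:mu} and from $1-p\ge c$.

By \eqref{eq:mu}, $\alpha_{02}=\bar\mu_O+(1-\bar p)(\alpha_{02}-\alpha_{12})$ and $\nabla\bar\mu_O=(\alpha_{02}-\alpha_{12})\nabla\bar p$. Thus $\nabla\hat\mu_O=(\alpha_{02}-\alpha_{12})\nabla\hat p+O(d_J)$, which proves the first part of (c). If $\ba\in\Tsep$, then $p'$ is continuous on $J$ with $|p'|\ge c$, so $|\nabla\bar p|\ge cw$. Either $d_J/w$ is small, and then $|\nabla\hat p|\ge cw/2$, or the second part of (c) holds by truncation.

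Finally, $N_{02}(J)-(\alpha_{02}/\mu_P)N_P(J)$ is a martingale increment. With the required probability it is $O(\sqrt{xnw})$, and $N_P(J)\ge cnw-C\sqrt{xnw}\ge cnw/2$. This gives (d).
\end{proof}

\subsection*{Proof of Theorem \ref{thm:cov}}

Let $b$ be the expression in braces in the theorem. By truncation, we may assume that $b$ is below a small constant. In particular, $x\le q$. Put
\[ \xi_{v,j}=\sqrt{n/h}\,\{W_v(J_j^+)-W_v(J_j^-)\}. \]
Since $nh\ge\ell^2$, we have $qe^{-nh}\le e^{-x}$. So with probability at least $1-Ce^{-x}$, the event $\mathcal E_x$ occurs and each cell contains at most $Cnh$ events. Then \eqref{eq:exp} and $h\le1/q$ give
\begin{equation}\label{eq:Dxi}
|D_{v,j}-\xi_{v,j}|\le C\sqrt{n/h}\,\big(\gamma h^2+h\sqrt{x/n}+\eps\big)\le Cb\qquad\text{for all }v,j.
\end{equation}

Let $\mathcal G_j$ be the $\sigma$-algebra $\mathcal F_s$ at the left end point $s$ of $J_j$. The common jumps of $N_P$ and $N_O$ are those of $N_{02}$. Therefore
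\[ \ex[\xi_{P,j}\xi_{O,j}\mid\mathcal G_j]=\frac1h\int_{J_j}\frac{\alpha_{02}\,\ex[Z_P\mid\mathcal G_j]}{nz_Pz_O},\qquad
\ex[\xi_{v,j}^2\mid\mathcal G_j]=\frac1h\int_{J_j}\frac{\ex[\lambda_v\mid\mathcal G_j]}{nz_v^2}. \]
By the Markov property and \ref{C2}, $\ex[Z_v(t)\mid\mathcal G_j]$ is a linear function of $(Z_P(s+),Z_O(s+))$ with bounded deterministic coefficients. On $\mathcal E_x$ it thus differs from its mean $nz_v(t)$ by $O(\sqrt{nx})$. Consequently, on $\mathcal E_x$,
\begin{equation}\label{eq:means}
\ex[\xi_{P,j}\xi_{O,j}\mid\mathcal G_j]=\frac1h\int_{J_j}\frac{\alpha_{02}}{z_O}+O(b),\qquad
\ex[\xi_{v,j}^2\mid\mathcal G_j]=\frac1h\int_{J_j}\frac{\mu_v}{z_v}+O(b).
\end{equation}

Let $U_j$ be one of the products $\xi_{P,j}\xi_{O,j}$, $\xi_{P,j}^2$ or $\xi_{O,j}^2$. By \eqref{eq:bern}, $\ex[U_j^2\mid\mathcal G_j]\le C$, and there is a constant $C_1$ with $\pr(|U_j|>C_1y\mid\mathcal G_j)\le Ce^{-y}$ for $y\le nh$. The truncated variables $U_j\boldsymbol 1(|U_j|\le C_1nh)$ are hence conditionally sub-exponential, uniformly in $j$. They all agree with the $U_j$ outside an event of probability $Cqe^{-nh}$. By the Cauchy--Schwarz inequality, truncation changes the conditional means by at most $Ce^{-nh/2}$. Bernstein's inequality for sub-exponential martingale differences now shows that
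\[ \Big|\frac1q\sum_{j=1}^q\big(U_j-\ex[U_j\mid\mathcal G_j]\big)\Big|\le C\sqrt{x/q} \]
with probability at least $1-Ce^{-x}$.

In particular, $q^{-1}\sum_j\xi_{v,j}^2\le C$. By \eqref{eq:Dxi} and the Cauchy--Schwarz inequality, replacing $\xi$ by $D$ changes the averages of the products by $O(b)$. With \eqref{eq:means} we obtain
\[ \frac{\sum_jD_{P,j}D_{O,j}}{\sum_jD_{O,j}^2}=\frac{\int_J\alpha_{02}/z_O}{\int_J\mu_O/z_O}+O(b)=\frac{\alpha_{02}(t)}{\mu_O(t)}+O(b)\qquad\text{for }t\in J. \]
The last step uses that both integrals have the same weight $1/z_O$ and that $\alpha_{02}$ and $\mu_O$ vary by at most $\gamma w$. Finally, $nh\ge1$ implies $d_J\le b$, so $\hat\mu_O(J)=\mu_O(t)+O(b)$ by Lemma \ref{lem:local}(a). \qed

\subsection*{Proof of the upper bounds in Theorems \ref{thm:A} and \ref{thm:B}}

We may assume $r<1$. Call $J\in\mathcal J_r$ \emph{pure} if $\ba$ is constant inside $J$. To each pure interval of length $w$, apply Lemma \ref{lem:local} and, where the rule of Section \ref{sec:impl} may call for the covariance estimator, Theorem \ref{thm:cov}, with $x=x_0+2\log(1/w)$. There are $2^k$ dyadic intervals of length $2^{-k}$, so the total failure probability is at most $Ce^{-x_0}$. We fix $x_0$ so that this is at most $1/10$. Note that $x\le3\ell$, $x\le C\log(2/w)$ and $wx\le C$.

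We claim that on the remaining event
\begin{equation}\label{eq:claim}
w\,|\hat\ba(J)-\ba_J|^2\le Cr\qquad\text{for all pure }J.
\end{equation}
By Lemma \ref{lem:local}(b), it suffices to bound $wd_J^2$ and $w|\hat\alpha_{02}(J)-\alpha_{02}|^2$ by $Cr$.

\emph{Case (i).} Here $wd_J^2\le C(\ell/n+\eps^2/r)\le Cr$, and Lemma \ref{lem:local}(d) applies.

\emph{Case (ii).} We have $r^2=n\eps^2$ and $nr^2\ge\kappa^2\ell^2$. Since $w\ge r$, it follows that $nw\ge x$ and $wd_J^2\le Cx/n\le Cr$. If the trend estimator is selected, Lemma \ref{lem:local}(c) gives the bound $C(x/n)\,nr/\log(2/w)\le Cr$.

Otherwise, Lemma \ref{lem:local}(a) shows that $|\nabla\bar p(J)|^2\le Cx/(nr)$. Differentiating \eqref{eq:p} on $J$ gives $|p''|\le C|p'|$. Hence $p'$ has constant sign on $J$ and $\sup_J|p'|\le C\inf_J|p'|\le C|\nabla\bar p(J)|/w$. As $\mu_O'=(\alpha_{02}-\alpha_{12})p'$, the Lipschitz constant in Theorem \ref{thm:cov} satisfies $\gamma^2w^2\le Cx/(nr)$. Also $rw/2\le h\le rw$, so $nh\ge nr^2/2\ge\ell^2$. The four squared error terms of that theorem, multiplied by $w$, are
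\[ \frac{wx}q\le Cr,\qquad\frac{wn\eps^2}h\le2r,\qquad wn\gamma^2h^3\le Cxw^2r^2\le Cr,\qquad\gamma^2w^3\le\frac C{nr}\le Cr. \]

\emph{Case (iii).} The definitions of $r$ and $w_*$ give the two identities below, and the range of $\eps$ gives the inequalities:
\begin{equation}\label{eq:rel}
nrw_*^2=\ell,\qquad n\eps^2\ell\,w_*=r^2,\qquad\ell\,n^{-3/5}\le r\le w_*\le n^{-1/5}.
\end{equation}
In particular $n\eps^2\le r\le w$, so $wd_J^2\le C\ell/n\le Cr$. If $w>w_*$, Lemma \ref{lem:local}(c) gives the bound $C\ell/(nw^2)\le Cr$. If $w\le w_*$, then $\gamma\le C$ and $r/(2\ell)\le h\le r/\ell$, so $nh\ge\ell^2$. By \eqref{eq:rel},
\[ \frac{wx}q\le3r,\qquad\frac{wn\eps^2}h\le2r,\qquad wnh^3\le\frac{nr^2w_*^2}{\ell^3}\le r,\qquad w^3\le r. \]

\emph{Case (iv) and Setting \ref{B}.} By Lemma \ref{lem:local}(c), both quantities are at most
\[ Cd_J^2/w\le C\{\ell/(nr^2)+\eps^2/r^3\}\le Cr. \]

This proves \eqref{eq:claim}, and so $\mathcal D(\hat\ba)\le\mathcal D(\ba)\le Cr$. The change points of $\ba$ and $\hat\ba$ divide $I$ into at most $2K+1$ intervals. One of length below $4r$ contributes at most $Cr$ to the loss. A longer one contains a member of $\mathcal J_r$ of at least a quarter of its length, and so contributes at most $8\{\mathcal D(\hat\ba)+\mathcal D(\ba)\}$. Hence $\|\hat\ba-\ba\|^2\le Cr$. \qed

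\subsection*{Proof of the lower bounds in Theorems \ref{thm:A} and \ref{thm:B}}

We take uncensored data. For one cohort, $\bZ=n(\hat S_P,\hat S_O)$ then records the numbers of progression-free and of living patients, and it is a Markov process. Distances between paths are measured in the supremum norm over both coordinates.

We use two base triples. The \emph{separated base} is $\ba=(1,1,1)$, for which $\mu_P=2$, $\mu_O=1$ and $p(t)=e^{-t}$. The \emph{flat base} is the same, except that $\alpha_{12}=1+(1-e^{-1})^{-1}<3$ from time $1$ on. By \eqref{eq:p}, it has constant $p$ on $I$. For $J=[t_0,t_0+w)\subset I$ and $0<\delta\le\delta_0$, put
\begin{equation}\label{eq:alt}
\ba^J=\ba+\delta\,\Big(-1,\ 1,\ -\frac{P_0(t_0)}{P_1(t_0)}\Big)\boldsymbol 1_J.
\end{equation}
For the flat base we always take $t_0=1$. If the constant $\delta_0$ is small, then $\ba^J\in\Theta$ for the flat base and $\ba^J\in\Tsep$ for the separated base. A superscript $J$ marks quantities under $\ba^J$.

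The function $P_0$ is unchanged by \eqref{eq:alt}. On $J$, define
\[ H=P_1^J-P_1=S_O^J-S_O,\qquad g=\alpha_{12}^JP_1^J-\alpha_{12}P_1+\delta P_0. \]
The forward equation gives $H'=-g$ with $H(t_0)=0$, and
\[ g=\alpha_{12}^JH+\delta\{P_0-P_1P_0(t_0)/P_1(t_0)\}. \]
The expression in braces is $O(w)$, and it vanishes for the flat base. Therefore
\begin{equation}\label{eq:g}
\|g\|_\infty\le C\delta w,\qquad\|H\|_\infty\le C\delta w^2,\qquad\text{and }g=H=0\text{ for the flat base}.
\end{equation}

The squared distance between $\ba^J$ and $\ba$, or between perturbations on disjoint intervals, is at least $\delta^2w$. By the inequalities of Le Cam and Fano (Tsybakov, 2009, Chapter 2), the risk is at least $\delta^2w/4$ in each of the following situations.
\begin{enumerate}[label=(T\arabic*),leftmargin=1.1cm]
\item\label{T1} There are readings under $\ba$ and under $\ba^J$ whose laws are within total variation distance $1/2$.
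\item\label{T2} For $N=\lfloor1/w\rfloor\ge16$ disjoint intervals $J$, there are readings under $\ba^J$ whose laws are within total variation distance $1/4$ of laws $Q_J$, and each $Q_J$ has Kullback--Leibler divergence at most $(\log N)/4$ from one common law.
\end{enumerate}

The main tool is the next proposition, which is proved in Appendix B. It says that curves generated under $\ba^J$ can be moved slightly so that they are hard to tell from curves generated under $\ba$. For random elements $X'$ and $X$ with laws $Q'\ll Q$, we write $\mathsf D(X'\,\|\,X)=\log\int(dQ'/dQ)^2\,dQ$. This quantity is additive over independent components and dominates the Kullback--Leibler divergence.

\begin{prop}\label{prop:coupling}
Let $m\ge1$ and put $\Gamma=C_2(m\delta^2+nw\|g\|_\infty^2)$, where $C_2$ is a sufficiently large constant. The process $\bZ^J$ can be coupled with a process $\bV$ such that $\mathsf D(\bV\,\|\,\bZ)\le\Gamma$ and
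\[ \pr\Big(\|\bZ^J-\bV\|_\infty>C_2\big\{\delta\sqrt{nw/m}+\ell\big\}\Big)\le C_2e^{\Gamma/2}(w^{1/4}+n^{-1/2}). \]
\end{prop}

Take $\kappa=\max\{2,2C_2\}$. When we apply the proposition, the reading under $\ba^J$ is $\bV/n$ if $\|\bZ^J-\bV\|_\infty\le n\eps$, and is exact otherwise. Suppose that $\eps\ge\kappa\ell/n$ and
\begin{equation}\label{eq:budget}
\delta\sqrt{nw/m}\le n\eps/(2C_2).
\end{equation}
Then the total variation distance between the laws of this reading and of $\bV/n$ is at most the probability bound in the proposition. Below, $\eta$ is a sufficiently small constant.

\emph{Theorem \ref{thm:A}(i).} Take the separated base, $\delta=\eta$, $w=\ell/n$ and exact readings. For counting processes with intensities $\lambda'$ and $\lambda$, the Kullback--Leibler divergence is
\begin{equation}\label{eq:KL}
\ex'\int\{\lambda'\log(\lambda'/\lambda)-\lambda'+\lambda\}\le\ex'\int\frac{(\lambda'-\lambda)^2}{\lambda},
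\end{equation}
summed over the components. Even for complete histories, this is at most $Cn\delta^2w=C\eta^2\ell$. So \ref{T2} applies.

\emph{Theorem \ref{thm:A}(ii).} Let $r=\min\{1,\eps\sqrt n\}$. Take the flat base, $w=\eta$, $\delta=\eta\sqrt r$ and $m=1/r$. Then $\delta\sqrt{nw/m}\le\eta r\sqrt n\le\eta n\eps$, so \eqref{eq:budget} holds. Moreover $\Gamma=C_2\eta^2$. By Proposition \ref{prop:coupling} and Pinsker's inequality, the law of the reading under $\ba^J$ is within total variation distance $1/2$ of the law of the exact curves under $\ba$. So \ref{T1} gives the bound $\eta^3r/4$.

\emph{Theorem \ref{thm:A}(iii).} Let $r=(n\eps^4\ell^3)^{1/5}$. Take the separated base and
\[ w=w_*,\qquad\delta=\eta\sqrt{r/w_*},\qquad m=\ell w_*/r. \]
By \eqref{eq:rel}, we have $\delta\le\eta$, $m\ge1$ and
\[ m\delta^2=n\delta^2w^3=\eta^2\ell,\qquad\delta^2nw/m=\frac{\eta^2nr^2}{\ell w_*}=(\eta n\eps)^2. \]
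Thus \eqref{eq:budget} holds, and $\Gamma\le C\eta^2\ell$ by \eqref{eq:g}. As $w\le n^{-1/5}$, the probability bound in the proposition is at most $Cn^{C\eta^2-1/20}$, which tends to zero. Also $N\ge n^{1/5}/2$. So \ref{T2} gives the bound $\eta^2r/4$.

\emph{Theorem \ref{thm:A}(iv).} Monotonicity in $\eps$ and case (iii) at $\eps=\eps_n$ give the bound $c(\ell/n)^{1/3}$. It remains to obtain $c\sqrt\eps$ for $\eps\ge n^{-2/3}$. Take the separated base, $\delta=\delta_0$ and $w=\eta\sqrt\eps$. Let $\bZ$ and $\bZ^J$ agree until $t_0$ and evolve conditionally independently on $J$.

The coordinates of $\bZ/n$ and $\bZ^J/n$ are empirical survival functions of distributions with bounded densities. With probability at least $9/10$, their increments from $t_0$ are therefore within $C\sqrt{w/n}$ of their means, uniformly on $J$. (Condition on the number of observations in $J$ and apply the Dvoretzky--Kiefer--Wolfowitz inequality.) By \eqref{eq:g}, the two pairs of curves then differ on $J$ by at most
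\[ C(\sqrt{w/n}+w^2)\le C\sqrt\eta\,\eps. \]

After $J$ the two models have the same hazards, and we use the following \emph{continuation}. Match as many living patients of the two cohorts as possible, state by state, and give matched patients the same future. If the two vectors of counts differ by at most $d$ in each coordinate at time $t_0+w$, at most $3d$ living patients remain unmatched. So the vectors differ by at most $3d$ at all later times.

For small $\eta$, the curves under $\ba$ are thus a valid reading of those under $\ba^J$ with probability at least $9/10$, and \ref{T1} applies.

\emph{Theorem \ref{thm:B}.} For the flat base with $\delta=\delta_0$ and $w=1$, \eqref{eq:g} shows that $\ba$ and $\ba^J$ have the same population curves. The data of Setting \ref{B} then have the same law, so $\risk(\Theta)\ge c$.

For the separated base, $\mu_P^J=\mu_P$. By \eqref{eq:mu}, $\mu_O^J$ equals $1$ outside $J$ and $1+O(\delta w)$ on $J$. By \eqref{eq:KL}, the divergence between the OS samples is at most $Cn\delta^2w^3$. With $\delta=\eta$ and $w=(\ell/n)^{1/3}$, \ref{T2} gives the bound $c(\ell/n)^{1/3}$. For $\eps\ge n^{-2/3}$, the bound $c\sqrt\eps$ follows by applying the coupling of case (iv) to each of the two cohorts. \qed

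\section{Proof of auxiliary results}

Brownian motions with different variances have mutually singular laws. The following lemma bounds the displacement needed to remove this singularity.

\begin{lemma}\label{lem:BM}
Let $B$ be a standard Brownian motion on $[0,T]$, let $m\ge1$ and let $|\sigma-1|\le\zeta\le1/50$. There is a continuous process $\tilde B$, which is a function of $B$, such that
\[ \|\tilde B-\sigma B\|_\infty\le C\zeta\sqrt{T/m}\qquad\text{and}\qquad\mathsf D(\tilde B\,\|\,B)\le Cm\zeta^2. \]
\end{lemma}

\begin{proof}
Write $B=\sum_{k\ge0}\sum_jG_{kj}s_{kj}$ for the L\'evy--Ciesielski expansion, with the linear term included in level $0$. The $G_{kj}$ are independent standard normal. Level $k\ge1$ consists of $2^k$ Schauder functions, which have disjoint supports and are bounded by $\sqrt T\,2^{-k/2}$. Let $k_0=\lceil\log_2m\rceil$ and $u_k=2\sqrt{(k-k_0)_+}$, and let $[y]_u$ denote the projection of $y$ onto $[-u,u]$. Define
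\[ \tilde B=\sigma B-(\sigma-1)\sum_{k,j}[G_{kj}]_{u_k}s_{kj}. \]
Then $\|\tilde B-\sigma B\|_\infty\le\zeta\sqrt T\sum_ku_k2^{-k/2}\le C\zeta\sqrt{T/m}$.

The coefficients of $\tilde B$ are independent. Let $\phi$ be the standard normal density. A coefficient of level $k$ has density $\phi(y)$ for $|y|\le u_k$, and $\sigma^{-1}\phi(u_k+(|y|-u_k)/\sigma)$ for $|y|>u_k$. In the latter range, the logarithm of the ratio of this density to $\phi(y)$ is at most $3\zeta(1+y^2)$ in absolute value. Its $\chi^2$-divergence from $\phi$ is thus at most
\[ \int_{|y|>u_k}9\zeta^2(1+y^2)^2e^{6\zeta(1+y^2)}\phi(y)\,dy\le C\zeta^2e^{-u_k^2/4}. \]
The sum over all coefficients is at most $C\zeta^2\sum_k2^ke^{-(k-k_0)_+}\le Cm\zeta^2$. The likelihood ratios of the first $k$ levels therefore form a martingale whose second moments are bounded by $\exp(Cm\zeta^2)$. Its limit in $L^2$ is the density of the law of $\tilde B$ with respect to that of $B$.
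\end{proof}

We also use the Koml\'os--Major--Tusn\'ady approximation in the following form (Ethier and Kurtz, 1986, Section 7.5). A unit rate Poisson process $\Pi$ and a standard Brownian motion $B$ can be constructed so that, for $T\ge1$ and $y>0$,
\begin{equation}\label{eq:KMT}
\pr\Big(\sup_{t\le T}|\Pi(t)-t-B(t)|>C\log T+y\Big)\le Ce^{-cy}.
\end{equation}

\subsection*{Proof of Proposition \ref{prop:coupling}}

We first work on $[0,t_0+w]$. Steps 1 and 2 are carried out under both $\ba^J$ and $\ba$. The formulas for $\ba$ are obtained by setting $\delta=0$ and $g=0$. All random elements take values in Polish spaces, so successive couplings can be realised on one probability space.

\emph{Step 1: Poisson approximation.} Let $X$ be the path of the counts up to $t_0$. It has the same law in both models. On $J$, compare the three transition counts with Poisson processes which have the corresponding mean intensities and are independent of each other and of $X$. Each true intensity $\lambda$ is a hazard times a binomial occupation number, so $\operatorname{Var}(\lambda)/\ex\lambda\le M$. By \eqref{eq:KL}, the divergence between the two joint laws, with $X$ included, is at most $3Mw$. The true counts can hence be coupled to equal the Poisson processes outside an event of probability $C\sqrt w$.

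\emph{Step 2: Splitting the Poisson processes.} Choose a constant $c_*>0$ such that, for the base triple, $2c_*P_0\le\min\{\alpha_{01}P_0,\alpha_{02}P_0,\alpha_{12}P_1\}$ on $I$. By the definition of $g$, the Poisson triple is a sum $\Pi^\circ+\Pi^\dagger$ of independent Poisson triples with intensities
\begin{align*}
\Pi^\circ:&\quad n\big(\alpha_{01}P_0-c_*P_0,\ \ \alpha_{02}P_0-c_*P_0,\ \ \alpha_{12}P_1-c_*P_0+g\big),\\
\Pi^\dagger:&\quad nP_0\,\big(c_*-\delta,\ \ c_*+\delta,\ \ c_*-\delta\big).
\end{align*}
All of these are at least $cn$ if $\delta_0$ is small. For Poisson processes with intensities $\lambda'$ and $\lambda$, one has $\mathsf D=\int(\lambda'-\lambda)^2/\lambda$. The divergence $\mathsf D$ of $\Pi^\circ$ under $\ba^J$ from $\Pi^\circ$ under $\ba$ is thus at most $Cnw\|g\|_\infty^2$.

Let $A(y_1,y_2,y_3)=(y_1+y_2,y_2+y_3)$, which maps transition counts to counts of PFS and OS events. Put
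\[ u(t)=nc_*\int_{t_0}^tP_0,\qquad T=u(t_0+w)\le Cnw,\qquad\zeta=\delta/c_*. \]
Apply \eqref{eq:KMT} to the three components of $\Pi^\dagger$. With probability at least $1-1/n$,
\[ A\Pi^\dagger(t)=2u(t)(1,1)+B_\zeta(u(t))+O(\ell)\qquad\text{uniformly on }J. \]
Here $B_\zeta$ is a planar Brownian motion, independent of $(X,\Pi^\circ)$, with covariance matrix
\[ \begin{pmatrix}2&1+\zeta\\1+\zeta&2\end{pmatrix}. \]
The mean term does not depend on $\delta$. The matrix has the fixed eigenvectors $(1,1)$ and $(1,-1)$, with eigenvalues $3+\zeta$ and $1-\zeta$. Applying Lemma \ref{lem:BM} in these two directions gives a function $\tilde B$ of $B_\zeta$ with
\[ \|\tilde B-B_\zeta\|_\infty\le C\delta\sqrt{nw/m},\qquad\mathsf D(\tilde B\,\|\,B_0)\le Cm\delta^2. \]

\emph{Step 3: Construction of $\bV$.} Let $\Xi^J=(X,\Pi^\circ,\tilde B)$ under $\ba^J$, and $\Xi=(X,\Pi^\circ,B_0)$ under $\ba$. By independence, $\mathsf D(\Xi^J\,\|\,\Xi)\le\Gamma$. Let $F(X,\Pi^\circ,B)$ be the path which equals $X$ up to $t_0$ and equals
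\[ X(t_0)-A\Pi^\circ(t)-2u(t)(1,1)-B(u(t))\qquad\text{for }t_0\le t\le t_0+w. \]
The map $F$ is the same in both models. Steps 1 and 2 provide couplings $(\Xi^J,\bZ^J)$ and $(\Xi,\bZ)$ for which each of the bounds
\[ \|\bZ^J-F(\Xi^J)\|_\infty\le C\big(\delta\sqrt{nw/m}+\ell\big),\qquad\|\bZ-F(\Xi)\|_\infty\le C\ell \]
fails with probability at most $\pi=C\sqrt w+1/n$.

Now draw $\bV$ from the conditional law of $\bZ$ given $\Xi$, evaluated at the value $\Xi^J$. The likelihood ratio of $(\Xi^J,\bV)$ with respect to $(\Xi,\bZ)$ is that of $\Xi^J$ with respect to $\Xi$. It follows that $\mathsf D(\bV\,\|\,\bZ)\le\Gamma$ and, by the Cauchy--Schwarz inequality, that
\[ \pr\big(\|\bV-F(\Xi^J)\|_\infty>C\ell\big)\le(e^\Gamma\pi)^{1/2}. \]
Hence $\|\bZ^J-\bV\|_\infty\le C(\delta\sqrt{nw/m}+\ell)$ on $[0,t_0+w]$, outside an event of probability $\pi+(e^\Gamma\pi)^{1/2}$.

\emph{Step 4: Extension to $[0,2]$.} By absolute continuity, $\bV$ is almost surely a possible path of counts for $n$ patients. Extend $\bZ^J$ and $\bV$ by the continuation described in the proof of Theorem \ref{thm:A}(iv). This multiplies the bound on their distance by at most $3$. Given its past, $\bV$ now evolves with the same Markov kernel as $\bZ$, so the likelihood ratio is unchanged. The proposition follows. \qed

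\end{document}
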